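# The Symmetric Traveling Salesman Polytope: Path Inequalities and Almost Linear Levels of the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

We show that the Lasserre hierarchy, applied to the subtour relaxation of the symmetric traveling salesman problem on $n$ nodes, still has integrality ratio at least $4/3-4/n$ for metric costs at a level of order $n/\log n$. Level $n$ is exact. The costs come from a *path* inequality whose two odd nodes are zero-lifted. Every path inequality, including the one that is a comb with three teeth, has Lasserre rank $\Omega(m/\log m)$ when both odd nodes are replaced by $m$ copies. We also determine what the hierarchy does prove about zero-liftings. If every node of a fixed metric is replaced by $m$ copies, and the level $t$ satisfies $t/\sqrt m\to\infty$ and $(t\log t)/m\to0$, then the bound converges to the length of a shortest 2-edge-connected spanning multigraph.

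*Key words*: traveling salesman problem; path inequality; zero-lifting; Lasserre hierarchy; sum of squares; integrality ratio

*MSC subject classification*: Primary: 90C57; secondary: 90C22

**1. Introduction.** Watson [18] remarks that "one can always construct tighter and tighter relaxations in hope of reducing the integrality gap." For the symmetric traveling salesman polytope STSP($n$) there are two standard ways of doing so. One is to find facets and add them to the subtour relaxation. The other is to apply a general lift-and-project method. We ask how much of the first approach can be reproduced by the second.

The natural test is the family of *path*, *wheelbarrow*, and *bicycle* (PWB) inequalities of Cornuéjols et al. [4]. Goemans [5] shows that they can raise the subtour bound by a factor approaching $4/3$, which is the conjectured integrality ratio of that bound. Naddef and Rinaldi [11] prove that they define facets of STSP($n$), and that they continue to do so after *zero-lifting*, the operation that replaces a node by a set of copies.

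Our main result says that zero-lifting puts the path inequalities beyond the reach of the Lasserre hierarchy [7] until its level is almost linear in $n$. In particular, for large $n$ the integrality ratio for metric costs is at least $4/3-4/n$ at some level of order $n/\log n$ (Theorem 5.2).

Cook and Dash [3] prove that the semidefinite operator $N_+$ of Lovász and Schrijver needs linearly many rounds to reach STSP($n$). Cheung [2] shows that the ratio $4/3-o(1)$ survives $o(n)$ rounds of $N_+$, and Watson [18] derives the ratio $3/2-o(1)$ for the Hamiltonian path problem from this. Cheriyan et al. [1] treat the Sherali–Adams hierarchy for the asymmetric problem, with ratios that tend to 1 as the level grows. The Lasserre hierarchy refines both of these methods (Laurent [8]), and we know of no published lower bound close to $4/3$ for it. Pelleriti and Pokutta [12] prove an exponential size bound for *all* linear and semidefinite formulations that approximate the metric problem within a factor of $1.0088$. Our results concern the hierarchy over the standard formulation only.

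Let $K_n=(V,E_n)$ be the complete graph, with $n\ge3$. We write $\delta(S)$ for the cut of $S\subset V$, $(S:S')$ for the set of edges between two disjoint node sets, and $x(F)=\sum_{e\in F}x_e$. Polynomials in $x$ are taken modulo the equations $x_e^2=x_e$. The falling factorial is $(a)_i=a(a-1)\cdots(a-i+1)$, and logarithms have base 2.

DEFINITION 1.1. A *level-$t$ functional* is a linear map $\tilde{\mathbb E}$ on the polynomials of degree at most $2t+2$ such that $\tilde{\mathbb E}(1)=1$ and

(a) $\tilde{\mathbb E}\big(f\cdot(x(\delta(v))-2)\big)=0$ for $v\in V$ and $\deg f\le2t+1$;

(b) $\tilde{\mathbb E}(f^2)\ge0$ for $\deg f\le t+1$;

(c) $\tilde{\mathbb E}\big(f^2\cdot(x(\delta(S))-2)\big)\ge0$ for $\varnothing\ne S\subsetneq V$ and $\deg f\le t$.

The relaxation $\mathrm{LAS}_t(n)$ is the set of the vectors $(\tilde{\mathbb E}(x_e))_{e\in E_n}$.

The conditions for the bounds $0\le x_e\le1$ are contained in (b), since $x_e$ and $1-x_e$ are idempotent. At level $n$, the values of $\tilde{\mathbb E}$ on the monomials with $n$ edges form a probability distribution on Hamiltonian cycles, so $\mathrm{LAS}_n(n)=\mathrm{STSP}(n)$. The *Lasserre rank* of a valid inequality is the least $t$ for which it holds on $\mathrm{LAS}_t(n)$.

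DEFINITION 1.2 (Naddef and Rinaldi [10, 11]). Let $c$ be a vector on the edges of $K_p$, and let $V^1,\dots,V^p$ be a partition of $V$ into nonempty sets. The *zero-lifting* $c^*$ of $c$ equals $c(i,j)$ on $(V^i:V^j)$ and is zero inside each $V^i$.

A Hamiltonian cycle induces on $\{1,\dots,p\}$ a connected multigraph with even degrees, that is, a solution of the graphical relaxation. We show that when the sets $V^i$ are large, the hierarchy does not enforce the parity condition: it accepts every 2-edge-connected multigraph (Theorem 4.1). For fixed $p$, sets of size $m$, and $t/\sqrt m\to\infty$, it asymptotically accepts nothing cheaper (Theorem 6.1).

That sums of squares have difficulty with parity is a theorem of Grigoriev [6], who constructs a functional that imitates a perfect matching on an odd number of points. If such a matching is used to join pieces of a tour, it creates short cycles, and condition (c) detects them. We need a functional with the wrong parity that gives weight exactly zero to every short cycle. We obtain it in four steps.

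1. We define, by an explicit formula, a functional that imitates three disjoint paths that enter a set of nodes, cover it, and never end. The use of a symmetric imitation of this kind follows Grigoriev [6] and Potechin [13].

2. By symmetry, it suffices to prove nonnegativity on squares of polynomials that depend only on the distances between a few marked nodes.

3. We merge the nodes in pairs and condition on the neighbors of the marked ones. This halves the degree and roughly halves the number of nodes. The conditioning leaves weights on some nodes, which destroy the symmetry.

4. We show that the weights change the value of each square by only a fraction of that value. They can therefore be removed, and the argument can be repeated.

The functional is introduced in §2, and its positivity is proved in §3. In §4 we build level-$t$ functionals from it. In §5 we apply them to the PWB inequalities and to the integrality ratio, and in §6 we find the limit of the bound under zero-lifting.

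**2. The chain functional.** Fix $N$ *beads*, each with two *ends*, and three further ends called *roots*. A *link* is a pair of distinct ends. Given a set $F$ of links, draw on the $2N+3$ ends one edge for each link of $F$ and one edge for each bead.

DEFINITION 2.1. The set $F$ is *admissible* if no end lies in two links of $F$, and the multigraph just drawn has no cycle and no path between two roots. Its components are then called *chains*. Three chains are *rooted* and have one unlinked end each. The other $N-|F|$ are *free* and have two unlinked ends each.

We say that $F$ *touches* a bead if it links one of its ends. Let $\mathscr A_N$ be the commutative real algebra generated by variables $\xi_e$, one for each link, subject to $\xi_e^2=\xi_e$ and to $\xi_F=0$ for inadmissible $F$. Here $\xi_F=\prod_{e\in F}\xi_e$. The admissible monomials form a basis, and $\xi_F$ has degree $|F|$. For an end $a$ and an integer $D\ge0$, put
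$$\theta_a=\sum_{a'\ne a}\xi_{aa'}-1,\qquad \mathscr N_D=\operatorname{span}\{\xi_F\theta_a:\ |F|<D,\ a\text{ an end}\}.$$
The equations $\theta_a=0$ ask for a perfect matching of an odd number of ends. Note that $g\mathscr N_D\subseteq\mathscr N_{D+\deg g}$, and that $\xi_F\theta_a=0$ if $F$ links $a$.

An *exploration* starts from the empty set of links. At a set $F$, it either stops or chooses an unlinked end $a$ and branches to all admissible sets $F+aa'$. If its depth is at most $h$, then telescoping gives
$$\sum_{R\text{ a leaf}}\xi_R-1\in\mathscr N_h.\tag{1}$$

To *contract* an admissible set $R$, regard its free chains as beads and the unlinked ends of its rooted chains as roots. Put $\xi_F|R=\xi_{F\setminus R}$ if $F\cup R$ is admissible, and $\xi_F|R=0$ otherwise. This defines an algebra homomorphism $f\mapsto f|R$ from $\mathscr A_N$ to $\mathscr A_{N-|R|}$ that does not increase degrees. It sends $\theta_a$ to zero if $R$ links $a$, and to $\theta_a$ otherwise. Hence it maps $\mathscr N_D$ into $\mathscr N_D$.

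**2.1. The formula.** Let $\sigma_i$ be the $i$th elementary symmetric polynomial, with $\sigma_{-1}=0$. Let $\lambda_i=(-\tfrac12)_i$, so that
$$\lambda_0=1,\qquad\lambda_{i+1}=-(i+\tfrac12)\lambda_i,\qquad|\lambda_i|\le\tfrac12\,i!\quad(i\ge1).$$

DEFINITION 2.2. Let $w$ assign a real weight to each bead. The *excess* of a free chain is the number of its links plus the total weight of its beads. If the free chains of an admissible set $F$ have excesses $b=(b_1,\dots,b_j)$, put
$$Z_w(\xi_F)=2^jz(b),\qquad z(b)=\sum_{i=0}^j\lambda_i\,(j-i)!\,\sigma_i(b),\tag{2}$$
and extend linearly. The *chain functional* is $L_N=Z_0/(2^NN!)$.

We have $L_N(1)=1$. If $w'$ lists the excesses of the free chains of $R$, then the definition gives
$$Z_w(\xi_Rf)=Z_{w'}(f|R).\tag{3}$$

LEMMA 2.1. *If $w$ has at most $N-2D$ nonzero entries, then $Z_w$ vanishes on $\mathscr N_D$.*

PROOF. Let $F$ be admissible, with $|F|<D$, and let $a$ be an unlinked end. At least two beads of weight zero are untouched, so at least two of the excesses $b_1,\dots,b_j$ are zero.

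Suppose that $a$ belongs to a rooted chain. It can be linked to either end of any free chain, so we must show that $z(b)=\sum_lz(b\setminus b_l)$. This follows from $\sum_l\sigma_i(b\setminus b_l)=(j-i)\sigma_i(b)$ and $\sigma_j(b)=0$.

Suppose that $a$ belongs to the first free chain, and put $b'=(b_2,\dots,b_j)$. Now $a$ can be linked to one of the three rooted chains, or to either end of another free chain. We must show that
$$z(b)=\tfrac32z(b')+\sum_{l=2}^jz(b_1+b_l+1,\ b'\setminus b_l).\tag{4}$$
We have
$$\sum_{l=2}^j\sigma_i(b_1+b_l+1,\ b'\setminus b_l)=(j-1)\sigma_i(b')+(b_1+1)(j-i)\sigma_{i-1}(b').$$
Thus the right side of (4) equals
$$\sum_{i=0}^{j-1}\lambda_i(j-1-i)!\,\big[(j+\tfrac12)\sigma_i(b')+(b_1+1)(j-i)\sigma_{i-1}(b')\big].$$
Since $\sigma_{j-1}(b')=0$ and $(j+\frac12)\lambda_i+\lambda_{i+1}=(j-i)\lambda_i$, this is
$$\sum_{i=0}^j\lambda_i(j-i)!\,[\sigma_i(b')+b_1\sigma_{i-1}(b')]=z(b).\qquad\square$$

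**2.2. Three consequences of symmetry.** Let $U$ be a set of beads. We call these beads, their ends, and the three roots *marked*. Let $\Gamma_U$ be the group that permutes the unmarked beads and may exchange the two ends of each of them. Let $P_U$ be the operator that averages over $\Gamma_U$. It preserves $\mathscr N_D$.

A *passage of length* $\ell\ge0$ consists of $\ell+1$ links that join two marked ends through $\ell$ unmarked beads. A *pattern* $\pi$ on $U$ is an admissible set of pairs of marked ends, with a length $\ell$ prescribed for each pair. Its *degree* is $\sum(\ell+1)$. We denote by $[\pi]$ the sum of $\xi_F$ over all realizations $F$ of $\pi$ by disjoint passages. In particular, $[\varnothing]=1$.

LEMMA 2.2. *If $\deg f\le D$, then $P_Uf$ is congruent modulo $\mathscr N_D$ to a linear combination of patterns on $U$ of degree at most $D$.*

PROOF. It suffices to take $f=\xi_F$. We use induction on the number of unmarked beads touched by $F$. If each of them has both ends linked, then $F$, having no cycle, realizes a pattern $\pi$. In that case $P_U\xi_F$ is a multiple of $[\pi]$.

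Otherwise some unmarked bead meets exactly one link $aa'$ of $F$, at its end $a'$. Put $F'=F-aa'$. Then
$$\sum_{a''\ne a}\xi_{F'+aa''}-\xi_{F'}\in\mathscr N_D.$$
The nonzero terms in which $a''$ belongs to an unmarked bead not touched by $F'$ are images of $\xi_F$ under $\Gamma_U$, and there is at least one of them. All other nonzero terms touch fewer unmarked beads than $F$. Apply $P_U$ and the induction hypothesis. □

The next lemma is a form of the symmetry reduction of Raymond et al. [15], which is also used in [13].

LEMMA 2.3. *Let $Z$ be a $\Gamma_W$-invariant linear functional that vanishes on $\mathscr N_{2d}$, and let $\deg f\le d$. Then $Z(f^2)$ is a sum of terms $Z(g^2)$, where each $g$ is a linear combination of patterns of degree at most $d$ on one set $U\supseteq W$ with $|U|\le|W|+2d$.*

PROOF. Let $A=\sum_UP_U$, summed over the indicated sets and acting on the elements of degree at most $d$. For the inner product that makes the monomials orthonormal, the $P_U$ are orthogonal projections. Every monomial is fixed by one of them, so $A$ is positive definite. Therefore $A^{1/2}$ and $A^{-1/2}$ are polynomials in $A$.

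By invariance, each $P_U$ is also self-adjoint for the bilinear form $(g,g')\mapsto Z(gg')$, and hence so is $A^{1/2}$. With $f'=A^{-1/2}f$, we get
$$Z(f^2)=Z(f'\cdot Af')=\sum_UZ\big((P_Uf')^2\big).$$
Apply Lemma 2.2 to $P_Uf'$. Changing it by an element of $\mathscr N_d$ changes its square by an element of $\mathscr N_{2d}$. □

A *halving* is an admissible set $M$ that links exactly one end of every bead and at most one root. It has $\lfloor N/2\rfloor$ free chains, each with two beads.

LEMMA 2.4. *Let $N'=\lfloor N/2\rfloor$ and $2D\le N'$. If $\deg f\le D$ and $M$ is a uniformly random halving, then*
$$L_N(f)=\mathbb E_M\,L_{N'}(f|M).$$

PROOF. Both sides are $\Gamma_\varnothing$-invariant and equal 1 at $f=1$. By Lemma 2.1, both vanish on $\mathscr N_D$. Since two roots cannot be joined, the only pattern on the empty set of beads is the empty pattern. Lemma 2.2 now gives the result. □

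**3. Positivity of the chain functional.** Call a pair $(N,d)$ *good* if
$$L_N(\xi_Rf^2)\ge0\qquad\text{whenever }|R|\le30d\text{ and }\deg f\le d.$$
Every pair $(N,0)$ is good. We first show that this property tolerates a total weight proportional to $N$, however small $d$ is.

**3.1. The removal of weights.** We write $|w|$ for the sum of the entries of a nonnegative vector $w$.

LEMMA 3.1. *Let $(N,d)$ be good, with $N\ge100d$. Let $w$ be a nonnegative integer vector with $|w|\le N/400$. Then $Z_w(f^2)\ge0$ whenever $\deg f\le d$.*

PROOF. Put $D=2d$. By (2), $Z_w$ is affine in each weight, so
$$Z_w=\sum_I\Big(\prod_{v\in I}w_v\Big)Z^I,\qquad Z^\varnothing=Z_0.\tag{5}$$
Fix a nonempty subset $I$ of the support of $w$. Put $s=|I|\le N/400$, and mark the beads of $I$.

The functional $Z^I$ is an alternating sum of functionals $Z_{w'}$ with $w'$ supported on $I$. It is therefore $\Gamma_I$-invariant and vanishes on $\mathscr N_D$. A nonempty pattern on $I$ puts two beads of $I$ in the same chain, or one of them in a rooted chain. Hence
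$$Z^I([\pi])=0\quad(\pi\ne\varnothing),\qquad Z^I(1)=2^N\lambda_s(N-s)!.\tag{6}$$

We now express $Z^I$ in terms of $Z_0$. A *string of length* $l$ at a marked end consists of $l$ links that attach $l$ unmarked beads to that end in succession, leaving the last end unlinked. For $r\in\mathbb Z_+^I$ with $|r|\le6D$, let $\Xi_r$ be the sum of $\xi_R$ over all sets $R$ made up of the following pairwise disjoint strings:

- a string of length $r_v$ at each of the two ends of each $v\in I$;
- a string of length $13D-2|r|$ at the first root;
- a string of length $D$ at each of the other two roots.

Every such $R$ has exactly $15D$ links. For a pattern $\pi$ on $I$ of degree at most $D$, put $\varphi_\pi(r)=Z_0(\Xi_r[\pi])$.

CLAIM 3.1. *The following hold.*

(i) *If $\pi$ uses a root, then $\varphi_\pi=0$.*

(ii) *If $\pi$ has a passage of length $\ell$ at an end of $v\in I$, then $\varphi_\pi(r)=0$ for $r_v>\ell$.*

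(iii) *If $\pi$ uses neither end of $v\in I$, then $\varphi_\pi$ is affine in $r_v$ when the other coordinates are fixed.*

(iv) $\varphi_\varnothing(0)=2^N(N-s)!\,(N-15D)_s$.

PROOF. In a nonzero product, a string that starts at an end of a passage must follow the passage. Every root string has at least $D$ beads, and every passage has fewer. This proves (i).

Assume that $\pi$ uses no root. Since strings are disjoint, $\Xi_r[\pi]=0$ unless every passage, of length $\ell$ between beads $u$ and $u'$, satisfies $\ell\ge r_u+r_{u'}$. This proves (ii).

If these inequalities hold, then $\Xi_r[\pi]$ is the sum of $\xi_G$ over all disjoint unions $G$ of the passages of $\pi$ and the strings at the ends not used by $\pi$. Each $G$ touches
$$N_0=15D+\sum_{\text{passages}}(\ell-r_u-r_{u'})$$
unmarked beads and has $N_0+|\pi|$ links. There are $2^{N_0}(N-s)_{N_0}$ such sets, all with the same multiset of excesses. For $v$ as in (iii), the only one of these data that depends on $r_v$ is the excess $2r_v$ of the chain of $v$. Thus (iii) follows from (2).

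Finally, $\varphi_\varnothing(0)=2^{15D}(N-s)_{15D}\cdot2^{N-15D}(N-15D)!$, which gives (iv). □

The next claim uses the sparse tensor product construction of Smolyak [16].

CLAIM 3.2. *There are numbers $\omega_r$, for $|r|\le6D$, with $\sum_r|\omega_r|\le96^s$, such that for every pattern $\pi$ on $I$ of degree at most $D$,*
$$\sum_r\omega_r\varphi_\pi(r)=\begin{cases}\varphi_\varnothing(0)&\text{if }\pi=\varnothing,\\0&\text{otherwise.}\end{cases}$$

PROOF. Put $h=\lfloor D/s\rfloor+1$. For a function $\psi$ of one variable, define
$$T_\nu\psi=2\psi(\nu h)-\psi(2\nu h),\qquad\Delta_0=T_0,\qquad\Delta_\nu=T_\nu-T_{\nu-1}\quad(\nu\ge1).$$
Thus $\Delta_0\psi=\psi(0)$, and $\Delta_\nu$ annihilates affine functions for $\nu\ge1$. Let the $\omega_r$ be the coefficients of the functional
$$\sum_{\nu\in\mathbb Z_+^I,\ h|\nu|\le3D}\ \bigotimes_{v\in I}\Delta_{\nu_v}.\tag{7}$$
It involves only points with $|r|\le6D$. Its indices satisfy $|\nu|\le3s$, so it has at most $\binom{4s}s\le16^s$ terms. The absolute values of the coefficients in each term sum to at most $6^s$.

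By (i), we may assume that $\pi$ uses no root. Let $J$ be the set of beads of $I$ used by $\pi$. By (iii), only the terms with $\nu_v=0$ for all $v\notin J$ contribute. This settles the case $\pi=\varnothing$.

Let $J\ne\varnothing$. For $v\in J$, let $\ell_v$ be the length of one passage at $v$. Each passage is chosen at most twice, so $\sum_{v\in J}(\ell_v+1)\le2D$. Set the coordinates outside $J$ to zero, and extend $\varphi_\pi$ by zero to all of $\mathbb Z_+^J$. By (ii), it is supported on the box $r_v\le\ell_v$. A tensor product of differences therefore vanishes on it unless $(\nu_v-1)h\le\ell_v$ for all $v\in J$. In that case
$$h|\nu|\le\sum_{v\in J}(\ell_v+1)+s(h-1)\le3D.$$
So the restriction on $\nu$ in (7) can be dropped. The sum then telescopes to $\bigotimes_{v\in J}T_l$ for large $l$, and this vanishes on $\varphi_\pi$. □

END OF PROOF OF LEMMA 3.1. For every $g$ of degree at most $D$, we have
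$$Z^I(g)=\frac{\lambda_s}{(N-15D)_s}\sum_r\omega_rZ_0(\Xi_rg).\tag{8}$$
Indeed, both sides are $\Gamma_I$-invariant. Both vanish on $\mathscr N_D$, the right side because $\Xi_r\mathscr N_D\subseteq\mathscr N_{16D}$ and $32D\le N$. They agree on patterns by (6) and the two claims. Lemma 2.2 gives (8).

Consider the exploration that grows the strings of $\Xi_r$ one link at a time, and stops early if a link fails to reach a new unmarked bead. Its depth is at most $15D=30d$, and its leaves include all the sets that occur in $\Xi_r$. Since $(N,d)$ is good, (1) yields
$$0\le Z_0(\Xi_rf^2)\le Z_0(f^2).$$
Also $(N-15D)_s\ge(N/2)^s$. It follows from (8) that
$$|Z^I(f^2)|\le\tfrac12\,s!\,(192/N)^s\,Z_0(f^2).$$
Finally, $s!\,\sigma_s(w)\le|w|^s$ and $192|w|/N\le\frac12$. By (5),
$$Z_w(f^2)\ge Z_0(f^2)\Big(1-\tfrac12\sum_{s\ge1}2^{-s}\Big)\ge0.\qquad\square$$

**3.2. The induction.** Put $K(d)=256\,d\,(256+\log d)$.

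THEOREM 3.1. *If $d\ge1$ and $N\ge K(d)$, then $(N,d)$ is good.*

PROOF. We use induction on $d$. Let $R$ be admissible with $|R|\le30d$, and let $\deg f\le d$. All degrees below are at most $97d$, while $N'=\lfloor N/2\rfloor\ge2^{15}d$. Hence Lemmas 2.1 and 2.4 apply to $L_N$ and $L_{N'}$ throughout.

Let $W$ be the set of beads touched by $R$. Apply Lemma 2.3 to the functional $g\mapsto L_N(\xi_Rg)$. It allows us to assume that $f$ is a combination of patterns of degree at most $d$ on a set $U\supseteq W$ with $|U|\le62d$. By Lemma 2.4, it then suffices to show that
$$L_{N'}\big((\xi_Rf^2)|M\big)\ge0$$
for every halving $M$.

After contracting $M$, explore until every marked end is linked. The halving leaves at most $|U|+3\le65d$ marked ends unlinked, so every leaf $Q$ has $|Q|\le65d$. By (1) and (3), it suffices to show for each leaf that
$$Z_w\big((\xi_Rf^2)|M|Q\big)\ge0.\tag{9}$$
Here $w$ is a nonnegative integer vector on $N''=N'-|Q|$ beads, with $|w|\le65d$.

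Every link of $R$ has marked ends, so $\xi_R|M|Q$ is 0 or 1. We claim that $f|M|Q$ has degree at most $d'=\lfloor d/2\rfloor$. Consider a passage of length $\ell$ in a monomial that is not sent to zero. Its first and last links have marked ends, so they belong to $M\cup Q$. Each of its beads has an end linked by $M$, so no two consecutive links of the passage lie outside $M$. Therefore at most $\ell/2$ of its links survive. This proves the claim.

Finally,
$$N''\ge N/2-128d\ge128d\,(255+\log d)=K(d/2).$$
The pair $(N'',d')$ is good, by induction if $d'\ge1$ and trivially otherwise. Moreover, $N''\ge32640d$, which exceeds both $400|w|$ and $100d'$. Lemma 3.1 gives (9). □

**4. The zero-lifting of a 2-edge-connected multigraph.** The absence of cycles will take care of the subtour constraints whose cuts separate few beads. For the other cuts we need the following lemma.

LEMMA 4.1. *Let $d\ge1$, and let $N\ge2K(d)$ be even. Let $S$ be a set of beads with $13d\le|S|\le N/2$. Let $X_S$ be the sum of $\xi_e$ over the links between a bead in $S$ and a bead outside $S$. Then $L_N((X_S-2)f^2)\ge0$ whenever $\deg f\le d$.*

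PROOF. A random halving $M$ is a uniform perfect matching of the beads, together with an independent uniform choice of the linked end of each bead. Let $\kappa(M)$ be the number of matched pairs with exactly one bead in $S$, and put $q(M)=L_{N/2}(f^2|M)$. The element $X_S|M$ is $\kappa(M)$ plus a sum of link variables. By Theorem 3.1 and Lemma 2.4, we have $q(M)\ge0$ and
$$L_N((X_S-2)f^2)\ge\mathbb E_M[(\kappa(M)-2)q(M)]=\sum_\kappa(\kappa-2)P(\kappa)\bar q(\kappa).\tag{10}$$
Here $P$ is the distribution of $\kappa(M)$, and $\bar q(\kappa)\ge0$ is the conditional mean of $q$. The possible values of $\kappa$ are those between 0 and $|S|$ that have the parity of $|S|$.

On these values, $\bar q$ is a polynomial of degree at most $2d$. To see this, take a monomial $\xi_F$ of $f^2$. The number $L_{N/2}(\xi_F|M)$ depends only on the choices of ends and on which of the at most $4d$ beads touched by $F$ are matched to each other. After averaging over the ends, it is a linear combination of indicators that at most $2d$ given disjoint pairs are matched. Suppose that $i_1$ of these pairs cross $S$, $i_2$ lie inside it, and $i_3$ lie outside it. By symmetry, the conditional mean of the indicator is a constant times
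$$(\kappa)_{i_1}\Big(\frac{|S|-\kappa}2\Big)_{i_2}\Big(\frac{N-|S|-\kappa}2\Big)_{i_3}.$$

Let $\kappa_0\in\{0,1\}$ be the least possible value. Only its term can be negative in (10). Since $\kappa_0+4(2d+1)\le13d$, and a finite difference of order $2d+1$ annihilates $\bar q$, we have
$$\bar q(\kappa_0)\le\sum_{i=1}^{2d+1}\binom{2d+1}i\bar q(\kappa_0+4i).\tag{11}$$
Counting matchings gives, for possible values $\kappa\le8d+3$,
$$\frac{P(\kappa+2)}{P(\kappa)}=\frac{(|S|-\kappa)(N-|S|-\kappa)}{(\kappa+1)(\kappa+2)}\ge\frac{2d\cdot2^{15}d}{12d\,(\kappa+2)}\ge\frac{15d}{\kappa+2}.$$
For $1\le i\le2d+1$, each of the two steps from $\kappa_0+4i-4$ to $\kappa_0+4i$ has $\kappa+2\le5i$, and hence has ratio at least $(2d+1)/i\ge1$. Therefore $P(\kappa_0+4i)\ge\binom{2d+1}iP(\kappa_0)$. Together with (11), this gives
$$2P(\kappa_0)\bar q(\kappa_0)\le\sum_{i=1}^{2d+1}(\kappa_0+4i-2)\,P(\kappa_0+4i)\,\bar q(\kappa_0+4i).$$
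So (10) is nonnegative. □

THEOREM 4.1. *There is an absolute constant $\gamma$ with the following property. Let $t\ge1$, and let $H$ be a loopless 2-edge-connected multigraph on $\{1,\dots,p\}$, $p\ge2$, with edge multiplicities $\chi^H$. Let $V^1,\dots,V^p$ be a partition of $V$ into nonempty sets such that*
$$|V^i|\ge\gamma\deg_H(i)\,t\log(2t)\qquad\text{whenever }\deg_H(i)\ge3.$$
*Then $\mathrm{LAS}_t(n)$ contains a point $x$ with $x(V^i:V^j)=\chi^H(i,j)$ for all $i\ne j$.*

PROOF. If all degrees in $H$ are 2, a Hamiltonian cycle has the required property. Assume otherwise. Put $d=t+1$ and $N=2\lceil K(d)\rceil$, and choose $\gamma$ so that $N+3\le\gamma t\log(2t)$ for all $t\ge1$.

For each $i$ of degree at least 3, choose $\deg_H(i)$ disjoint *cells* in $V^i$. A cell consists of $N$ nodes that serve as beads and three *ports*, each of which carries a root. We now select a set of *fixed* edges.

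- Join the cells of $V^i$ in a cycle, using two ports of each cell. Subdivide one edge of this cycle by the nodes of $V^i$ that lie in no cell.
- If $i$ has degree 2, arrange $V^i$ as a path.
- Realize the edges of $H$ at the remaining ports and at the ends of these paths.

The fixed edges form disjoint paths between ports. Let $H^*$ be the multigraph whose nodes are the cells and whose edges are these paths. It is connected and each of its edges lies on a cycle, so it is 2-edge-connected.

Take one copy of $\mathscr A_N$ for each cell, and define a substitution $\Phi$ into their tensor product. For nodes $u,v$ in the same cell, let $\Phi(x_{uv})$ be the sum of the variables of all links between an end of $u$ and an end of $v$. Set $\Phi(x_e)=1$ on the fixed edges and $\Phi(x_e)=0$ on all remaining edges. Two different links between $u$ and $v$ have product zero, so every $\Phi(x_e)$ is idempotent. Define
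$$\tilde{\mathbb E}(f)=\Big(\bigotimes L_N\Big)(\Phi(f)).$$
By construction, $\tilde{\mathbb E}(1)=1$ and $\Phi(x(V^i:V^j))=\chi^H(i,j)$.

The image of $x(\delta(v))-2$ is the sum of $\theta_a$ over the ends $a$ of $v$, and is zero if $v$ lies in no cell. Thus condition (a) of Definition 1.1 follows from Lemma 2.1.

A tensor product of positive semidefinite forms is positive semidefinite. By Theorem 3.1,
$$\Big(\bigotimes L_N\Big)\big(\xi_R\,\Phi(f)^2\big)\ge0\tag{12}$$
whenever $\deg f\le d$ and $R$ has at most $30d$ links in each cell. This gives (b). To prove (c), fix $\varnothing\ne S\subsetneq V$.

*Case* A. Some cell has at least $13d$ beads on each side of the cut. Apply Lemma 4.1 to the smaller side, and tensor the resulting positive semidefinite form with those of the other cells. The remaining edges of $\delta(S)$ make nonnegative contributions by (12).

*Case* B. In every cell, all but fewer than $13d$ beads lie on one side of the cut. Call these the *majority* beads. In each cell, explore until the three roots and both ends of every other bead are linked. This takes at most $30d$ links per cell. Let $R$ be a union of leaves, one for each cell.

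Every cut edge inside a cell is incident with a port or with a nonmajority bead. Hence
$$\xi_R\,\Phi(x(\delta(S)))=k_R\,\xi_R,$$
where $k_R$ counts the cut edges in the graph formed by $R$ and the fixed edges. By (1) and (12), it suffices to show that $k_R\ge2$.

No chain contains a cycle or two roots, so this graph is a disjoint union of paths. They are the free chains and, for each edge of $H^*$, one path made of a fixed path and two rooted chains. All the end nodes of these paths are majority beads.

If the majorities of the cells are not all on the same side, they define a cut of $H^*$. At least two edges of $H^*$ cross it, and each of the corresponding paths contains an edge of $\delta(S)$. If the majorities are all on the same side, take a node on the other side. The path through it has both end nodes on the majority side, so it crosses the cut at least twice. In both cases $k_R\ge2$. □

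REMARK 4.1. For every zero-lifted cost vector, $\Phi(c^*x)$ is the constant $c\chi^H$. The theorem therefore remains true if the inequality $c^*x\le c\chi^H$ is added to the subtour relaxation *before* the hierarchy is applied.

**5. The PWB inequalities.** We use the notation of [11, Definition 2.5]. Let $k\ge3$ be odd, let $n_1,\dots,n_k\ge2$, and put $\eta_i=1/(n_i-1)$. The nodes are $u^i_j$, for $1\le i\le k$ and $1\le j\le n_i$, and two *odd nodes* $Y$ and $Z$. We write $u^i_0=Y$ and $u^i_{n_i+1}=Z$. The simple *path inequality* is
$$cx\ge c_0=k+1+2\sum_{i=1}^k\eta_i,$$
where $c(Y,Z)=1$ and the other coefficients are
$$c(u^i_j,u^i_l)=|j-l|\eta_i,\qquad c(u^i_j,u^r_l)=\eta_i+\eta_r+|(j-1)\eta_i-(l-1)\eta_r|.$$
The second formula applies when $i\ne r$ and neither node is odd. Deleting $Y$ gives a *wheelbarrow* inequality, and deleting both odd nodes gives a *bicycle* inequality. The combs are the case $n_1=\dots=n_k=2$. The coefficients satisfy the triangle inequality, and every zero-lifting $c^*x\ge c_0$ is valid and facet-defining for STSP($n$) ([4] and [11, Theorem 3.3]).

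THEOREM 5.1. *Consider a simple PWB inequality in which $\tau\in\{0,1,2\}$ odd nodes are missing, and assume that $n_1\ge\tau+2$. Put $Y'=Y$ if $Y$ is present, and $Y'=u^1_1$ otherwise. Put $Z'=Z$ if $Z$ is present, and $Z'=u^1_{n_1}$ otherwise. If $t\ge1$ and a zero-lifting replaces each of $Y'$ and $Z'$ by at least $3\gamma t\log(2t)$ nodes, then some $x\in\mathrm{LAS}_t(n)$ satisfies*
$$c^*x=c_0-1+\tau\eta_1<c_0.$$

PROOF. Start with the $k$ paths $u^i_1,\dots,u^i_{n_i}$, whose total length is $k$. Concatenate paths $3,\dots,k$ into one path from $u^3_1$ to $u^k_{n_k}$, by joining consecutive paths alternately at their last nodes and at their first nodes. The edge between paths $i$ and $i+1$ has length $\eta_i+\eta_{i+1}$.

Join $Y'$ to those of $u^1_1,u^2_1,u^3_1$ that differ from it. This costs $\eta_1+\eta_2+\eta_3$, plus $\eta_1$ if $Y$ is missing. In the same way, join $Z'$ to the last nodes of paths $1$, $2$, and $k$.

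The resulting spanning graph $H$ consists of three internally disjoint paths between $Y'$ and $Z'$. Its length is $k+2\sum_i\eta_i+\tau\eta_1$, and $\tau\eta_1<1$ by assumption. Apply Theorem 4.1. □

The assumption on $n_1$ is automatic for path inequalities. Each of them thus has Lasserre rank $\Omega(m/\log m)$ when both odd nodes are replaced by $m$ copies, with an absolute implied constant. This applies already to a comb with three teeth of two nodes each.

The *integrality ratio* of $\mathrm{LAS}_t(n)$ for given costs is the length of a shortest Hamiltonian cycle divided by the minimum cost over $\mathrm{LAS}_t(n)$.

THEOREM 5.2. (a) *There is a constant $\gamma'>0$ such that, for all large $n$, some metric on $n$ nodes has integrality ratio at least $4/3-4/n$ for every $t\le\gamma'n/\log n$.*

(b) *If $t=o(n/\log n)$, then there are shortest-path metrics of unweighted graphs on $n$ nodes with integrality ratio at least $4/3-o(1)$.*

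PROOF. The relaxations are nested, so we may assume that $t\ge1$. Take the path inequality with $k=3$ and $n_1=n_2=n_3=l$, multiplied by $l-1$. Its right-hand side is $4l+2$. The graph $H$ of the preceding proof has $3l+3$ edges, each of length 1. Lift only $Y$ and $Z$, dividing $n-3l$ nodes as evenly as possible between them.

For (a), take $l=\lfloor n/6\rfloor$. Both sets have at least $\lfloor n/4\rfloor$ nodes, so Theorem 5.1 applies if $\gamma'$ is small enough. The ratio is at least
$$\frac{4l+2}{3l+3}=\frac43-\frac2{3(l+1)}>\frac43-\frac4n.$$
Adding a sufficiently small constant to all distances makes them positive and preserves the bound.

For (b), take the largest $l$ for which both sets have at least $3\gamma t\log(2t)$ nodes. Then $3l=n-o(n)$. Let $G$ be obtained from $H$ by replacing $Y$ and $Z$ by cliques on their sets, each node of a clique inheriting the three neighbors. The point given by Theorem 4.1 is supported on $G$, so it has cost $n$ in the metric of $G$. The lifted coefficients are at most 1 on the edges of $G$ and satisfy the triangle inequality, so they are bounded by the distances in $G$. Every Hamiltonian cycle of $K_n$ therefore has cost at least $4l+2$. □

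**6. The limit of the hierarchy under zero-lifting.** Let $c$ be a positive vector on the edges of $K_p$, with $p\ge3$. Let $\beta(c)$ be the minimum $c$-length of a 2-edge-connected spanning multigraph. We now show that, at levels well above the square root of the number of copies, the points of Theorem 4.1 are asymptotically optimal. The proof approximates indicator functions by polynomials of Chebyshev type, a standard device in upper bounds for sums of squares (see, e.g., Potechin [14]).

THEOREM 6.1. *There is a constant $C$, depending only on $c$, such that for every $t\ge1$ and every zero-lifting with $|V^i|\le m$ for all $i$,*
$$\min\{c^*x:x\in\mathrm{LAS}_t(n)\}\ge\beta(c)-Cm/t^2.$$

PROOF. Put $q=\binom p2$ and $h=\lfloor t/(3q)\rfloor$. By increasing $C$, we may assume that $m\ge2$, $h\ge1$, and $\varepsilon=2m/h^2\le\frac12$.

Let $\Sigma_D$ be the cone of the polynomials that are a sum of squares of polynomials of degree at most $D$, plus $\sum_vg_v\cdot(x(\delta(v))-2)$ with $\deg g_v\le2D-1$. Then $\Sigma_D\Sigma_{D'}\subseteq\Sigma_{D+D'}$. A level-$t$ functional is nonnegative on $\Sigma_t$ and on $(x(\delta(S))-2)\Sigma_t$.

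Let $y=x(V^i:V^j)$. The degree equations give $2m-y\in\Sigma_1$. Also $(y)_l\in\Sigma_l$, since it is $l!$ times a sum of monomials of degree $l$. By the Markov–Lukács theorem [17, §1.21], a polynomial $P$ that is nonnegative on $[l,2m]$ is a combination of $1$, $y-l$, $2m-y$, and $(y-l)(2m-y)$, with sums of squares as coefficients and with all terms of degree at most $\deg P$. For $l\le2$ it follows that
$$(y)_lP(y)\in\Sigma_{l+\deg P}\qquad\text{if }P\ge0\text{ on }[l,2m].\tag{13}$$

Define the polynomial $G$ of degree $h-1$ by $G(2m\sin^2\alpha)=\sin^2(h\alpha)/(h^2\sin^2\alpha)$. It satisfies $G(0)=1$ and $0\le G(y)\le\min\{1,\varepsilon/y\}$ on $(0,2m]$. Put
$$P_0=(1-y)^2G(y)^2,\qquad P_1=y\,G(y-1)^2,\qquad P_2=1-P_0-P_1.$$
The following six polynomials belong to $\Sigma_{2h+1}$:
$$P_0,\quad P_1,\quad P_2,\quad y-P_1-2P_2,\quad\varepsilon y-yP_0,\quad\varepsilon y-(y-1)P_1.\tag{14}$$
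For the first two this is immediate. The next two vanish at 0 and 1. They are nonnegative on $[2,2m]$, where $0\le P_0+P_1\le3\varepsilon^2\le1$ and $y-P_1-2P_2=y-2+2P_0+P_1$. So (13) applies with $l=2$. Each of the last two is $y$ times a polynomial that is nonnegative on $[1,2m]$, so (13) applies with $l=1$.

Let $\tilde{\mathbb E}$ be a level-$t$ functional, and write $y_e=x(V^i:V^j)$ for $e=(i,j)\in E_p$. For $a\in\{0,1,2\}^{E_p}$, put
$$\Pi_a=\prod_eP_{a_e}(y_e),\qquad\mu(a)=\tilde{\mathbb E}(\Pi_a).$$
Since $q(2h+1)\le t$, the numbers $\mu(a)$ form a probability distribution. By the fourth polynomial in (14),
$$\sum_a\mu(a)a_e\le\tilde{\mathbb E}(y_e).\tag{15}$$

Suppose that the multigraph $a$ has a cut $B$ with $a(B)\le1$. For $e\in B$, the last two polynomials in (14) give
$$\tilde{\mathbb E}\big((y_e-a_e)\Pi_a\big)\le\varepsilon\,\tilde{\mathbb E}\Big(y_e\prod_{e'\ne e}P_{a_{e'}}(y_{e'})\Big)\le\varepsilon\,\tilde{\mathbb E}(y_e).$$
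The second inequality holds because the middle expectations, over all choices of the $a_{e'}$, are nonnegative and sum to $\tilde{\mathbb E}(y_e)$. Condition (c) now yields
$$0\le\tilde{\mathbb E}\big((y(B)-2)\Pi_a\big)\le-\mu(a)+\varepsilon\sum_e\tilde{\mathbb E}(y_e).$$
With $\zeta=\tilde{\mathbb E}(c^*x)$, we obtain $\mu(a)\le\varepsilon\zeta/\min_ec_e$ for every $a$ that is not 2-edge-connected. By (15),
$$\zeta\ge\beta(c)\big(1-3^q\varepsilon\zeta/\min_ec_e\big).$$
If $\zeta\le\beta(c)$, the result follows from $\varepsilon=O(q^2m/t^2)$. Otherwise there is nothing to prove. □

THEOREM 6.2. *Fix a positive vector $c$ on $K_p$, with $p\ge3$, and replace each node by $m$ copies. If $m\to\infty$, $t/\sqrt m\to\infty$, and $(t\log t)/m\to0$, then*
$$\min\{c^*x:x\in\mathrm{LAS}_t(pm)\}\longrightarrow\beta(c).$$

PROOF. For large $m$, Theorem 4.1, applied to a shortest 2-edge-connected multigraph, shows that the minimum is at most $\beta(c)$. Theorem 6.1 gives the matching lower bound. □

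In this range of levels, then, the zero-liftings of a simple inequality $cx\ge c_0$ hold up to a vanishing error if and only if the inequality is valid for all 2-edge-connected multigraphs. Monma et al. [9] prove that, for metric $c$, a shortest Hamiltonian cycle has length at most $\frac43\beta(c)$. Hence $4/3$ is the exact supremum of the limiting ratios that the zero-liftings of a fixed metric have in this range.

**7. Conclusions.** The path inequalities contain information that the Lasserre hierarchy over the subtour relaxation does not recover until its level is within a logarithmic factor of $n$. That factor comes from Theorem 3.1, where each of the $\log d$ halvings gives up a number of beads proportional to the current degree. We do not know whether it is necessary. A proof that $(N,d)$ is good for $N\ge Cd$, with $C$ an absolute constant, would extend Theorems 4.1, 5.1, and 5.2(a) to linearly many levels.
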